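# A First-Order Proof of the Margin Bound for ε-Adaboost

Claude

*Autonomous unpublished manuscript*

## Abstract

Xi and Xiang showed that on $m$ examples with maximum margin $\theta^*$, ε-Adaboost reaches margin $\theta^*-\varepsilon-\delta$ within $(\varepsilon\delta)^{-1}\ln m$ iterations. Their proof, like the shorter ones available from online learning, pays for the step size with a second-order estimate. We show that no such estimate is needed. Our proof takes a few lines, covers the whole range $0<\varepsilon<\theta^*$, and uses only $1+x\le e^x$ and $(1+x)(1-x)=1-x^2$. We also recover the companion bound for $L_1$-Adaboost, and apply the same lemma to the binomial log likelihood loss.

## 1 Introduction

Boosting builds a weighted vote of weak learners, and the margins of this vote on the training data help explain how well it generalizes [2]. Zhang and Yu [3, Section A.4] proved that with a small step size ε, the fraction of examples below any margin level less than $\theta^*-\varepsilon$ decays exponentially. The main theorem of Xi and Xiang [1, Theorem 2] gives an explicit iteration count for ε-Adaboost, and their work was continued in [4]. That theorem is our subject.

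The usual argument, which goes back to Weighted Majority [5] and to [2], has two parts. Each step shrinks the total exponential loss, and the loss of one example is at most the total. The second part is immediate. For the first, every proof we know calls on a second-order estimate:

- Xi and Xiang expand the loss in a full Taylor series and compare it with a geometric series, assuming $\varepsilon<1/2$. They then approximate a logarithm.
- Freund, Grigas and Mazumder [6] apply the convergence theorem for mirror descent, which needs the strong convexity of entropy.
- The shortest route treats the example weights as an exponential weights algorithm, following Freund and Schapire [7]. One then uses either Hoeffding's lemma, as in [8], or the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$ together with $1+x\le e^x$, as in [9].

We keep the classical outline and remove the second-order estimate. The observation is that for $u=\pm1$, the tangent bound $1/(1+\varepsilon u)$ on $e^{-\varepsilon u}$ equals $(1-\varepsilon u)/(1-\varepsilon^2)$. This is affine in $u$, so the weak learning condition applies to it directly, and the quantity $\theta^*-\varepsilon$ comes out by subtraction.

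Compared with the third route, which is the closest to ours, the saving is exactly one ingredient: its only lemma that goes beyond the tangent inequality. The two elementary facts we use are of course old, and our contribution is to notice that they suffice. Hoeffding's lemma and [6] give the sharper constant $\varepsilon/2$ in place of ε; we prove the constant stated in [1].

Section 2 sets up the algorithms. Section 3 contains the complete proof of the main theorem, followed by the results for $L_1$ regularization and the log likelihood loss. Section 4 concludes. The appendix holds one calculation that is needed only for the log likelihood loss.

## 2 $L_1$-Boost and ε-Boost

We follow the notation of [1]. There are $m$ examples $(\mathbf x_i,y_i)$ and finitely many weak learners $h_j$, with $y_i,h_j(\mathbf x_i)\in\{-1,+1\}$. A coefficient vector $\mathbf A=(\alpha_j)$ defines the vote $H=\sum_j\alpha_jh_j$. For $\mathbf A\neq\mathbf 0$, its margin on example $i$ is $y_iH(\mathbf x_i)/|\mathbf A|_1$. Its loss is

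$$\mathcal L(\mathbf A)=\sum_{i=1}^m e^{-y_iH(\mathbf x_i)}\qquad\text{or}\qquad \mathcal L(\mathbf A)=\sum_{i=1}^m\ln\bigl(1+e^{-y_iH(\mathbf x_i)}\bigr).$$

The suffix "Adaboost" indicates the first loss and "Logit" the second.

$L_1$-Boost with parameter $r>0$ returns a minimizer $\mathbf A(r)$ of $\mathcal L$ subject to $|\mathbf A|_1\le r$. ε-Boost starts from $\mathbf B=(\beta_j)=\mathbf 0$, and in each iteration adds ε to a coordinate that maximizes $-\partial\mathcal L/\partial\beta_j$. We write $H_n$ for its vote and $\mathcal L_n$ for its loss after $n$ iterations. At that time $|\mathbf B|_1=n\varepsilon$.

The maximum margin $\theta^*$ is the largest number such that some probability vector $\mathbf A^*$ has margin at least $\theta^*$ on every example. Clearly $\theta^*\le1$, and we assume $\theta^*>0$. A maximum is at least an average, so for any positive weights $w_i$,

$$\max_j\sum_i w_iy_ih_j(\mathbf x_i)\;\ge\;\sum_i w_i\,y_i\sum_j\alpha_j^*h_j(\mathbf x_i)\;\ge\;\theta^*\sum_iw_i. \tag{1}$$

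This is the weak learning condition. The main theorem uses nothing else about the data, and does not need the minimax theorem.

## 3 Margin Analysis

**Theorem 1** (Xi and Xiang [1, Theorem 2]). *Let $0<\varepsilon<\theta^*$. After $n\ge1$ iterations of ε-Adaboost, every example has margin at least*

$$\theta^*-\varepsilon-\frac{\ln m}{n\varepsilon}.$$

*In particular, for $\delta>0$, all margins are at least $\theta^*-\varepsilon-\delta$ as soon as $n\ge(\varepsilon\delta)^{-1}\ln m$.*

The proof rests on one lemma about weighted averages.

**Lemma 1.1.** *Let $0<\varepsilon<\theta^*\le1$. If $w_i>0$ and $u_i\in\{-1,+1\}$ satisfy $\sum_iw_iu_i\ge\theta^*\sum_iw_i$, then*

$$\sum_iw_ie^{-\varepsilon u_i}\le\bigl(1-\varepsilon(\theta^*-\varepsilon)\bigr)\sum_iw_i .$$

*Proof.* Since $0<1+\varepsilon u_i\le e^{\varepsilon u_i}$ and $u_i^2=1$,

$$e^{-\varepsilon u_i}\le\frac1{1+\varepsilon u_i}=\frac{1-\varepsilon u_i}{1-\varepsilon^2}. \tag{2}$$

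The weighted average of the right side is at most

$$\frac{1-\varepsilon\theta^*}{1-\varepsilon^2}=1-\frac{\varepsilon(\theta^*-\varepsilon)}{1-\varepsilon^2}\le1-\varepsilon(\theta^*-\varepsilon).\qquad\square$$

*Proof of Theorem 1.* Put $w_i=e^{-y_iH_n(\mathbf x_i)}$ and $u_i=y_ih(\mathbf x_i)$, where $h$ is the learner chosen next. Since $-\partial\mathcal L/\partial\beta_j=\sum_iw_iy_ih_j(\mathbf x_i)$, inequality (1) gives the hypothesis of the lemma. Using $1+x\le e^x$ once more,

$$\mathcal L_{n+1}=\sum_iw_ie^{-\varepsilon u_i}\le e^{-\varepsilon(\theta^*-\varepsilon)}\mathcal L_n .$$

As $\mathcal L_0=m$, every example satisfies $e^{-y_iH_n(\mathbf x_i)}\le\mathcal L_n\le m\,e^{-n\varepsilon(\theta^*-\varepsilon)}$. Take logarithms and divide by $-n\varepsilon$. $\square$

The same proof covers learners with values in $[-1,1]$, for which the equality in (2) becomes "$\le$".

The regularized bound [1, Corollary 2.1] is obtained there by letting $\varepsilon\to0$. It also follows from the standard comparison with a maximum margin vector (compare [10]), which we record for completeness.

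**Proposition 1.2.** *The solution of $L_1$-Adaboost has margin at least $\theta^*-r^{-1}\ln m$ on every example.*

*Proof.* Adding a positive multiple of $\mathbf A^*$ strictly lowers the loss, so $|\mathbf A(r)|_1=r$. The vote $H$ of $\mathbf A(r)$ satisfies

$$e^{-y_iH(\mathbf x_i)}\le\mathcal L(\mathbf A(r))\le\mathcal L(r\mathbf A^*)\le me^{-r\theta^*}.$$

Take logarithms and divide by $-r$. $\square$

Lemma 1.1 allows arbitrary weights, so it also applies to the log likelihood loss. Nothing above depends on this extension.

**Theorem 2.** *Let $0<\varepsilon<\theta^*$. After $n\ge1$ iterations of ε-Logit, every example has margin at least*

$$\theta^*-\varepsilon-\frac{\ln(2^m-1)}{n\varepsilon}.$$

Here we track $e^{\mathcal L}-1$. Up to sign, its logarithm is the smoothed margin used by Ji and Telgarsky [11].

**Lemma 2.1.** *For $0<\varepsilon<\theta^*$, each iteration of ε-Logit satisfies*

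$$e^{\mathcal L_{n+1}}-1\le e^{-\varepsilon(\theta^*-\varepsilon)}\bigl(e^{\mathcal L_n}-1\bigr).$$

*Proof.* Apply Lemma 1.1 to the logistic weights. Appendix A.1 gives the calculation. $\square$

*Proof of Theorem 2.* Since $e^{\mathcal L_0}=2^m$, Lemma 2.1 gives

$$e^{-y_iH_n(\mathbf x_i)}\le e^{\mathcal L_n}-1\le(2^m-1)\,e^{-n\varepsilon(\theta^*-\varepsilon)}.$$

Take logarithms and divide by $-n\varepsilon$. $\square$

The corresponding result in [1, Theorem 3] splits the run into two phases and has the limiting guarantee $(\theta^*-\varepsilon)/(2\ln2)$. Theorem 2 has one phase and the limiting guarantee $\theta^*-\varepsilon$, although we do not claim that it is better for every finite $n$. Telgarsky [12] had already shown that boosting with this loss approaches the maximum margin when line-search steps are shrunk.

## 4 Conclusion

We have proved the margin bound for ε-Adaboost with its original constants and for every step size $0<\varepsilon<\theta^*$. The single line (2) takes the place of the Taylor series, the quadratic bound, Hoeffding's lemma or the strong convexity estimate in earlier arguments. The resulting lemma also gives ε-Logit the same limiting guarantee.

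## A Appendix: Proof

### A.1 Lemma 2.1

*Proof.* Write $c=\varepsilon(\theta^*-\varepsilon)$, $z_i=y_iH_n(\mathbf x_i)$, and

$$F_n=e^{\mathcal L_n}=\prod_i(1+e^{-z_i}),\qquad w_i=\frac{e^{-z_i}}{1+e^{-z_i}}\in(0,1).$$

Again $-\partial\mathcal L/\partial\beta_j=\sum_iw_iy_ih_j(\mathbf x_i)$. By (1), Lemma 1.1 applies with $u_i=y_ih(\mathbf x_i)$ for the chosen learner $h$. Each factor below is positive, so $1+x\le e^x$ and the lemma give

$$\frac{F_{n+1}}{F_n}=\prod_i\bigl(1+w_i(e^{-\varepsilon u_i}-1)\bigr)\le\exp\Bigl(\sum_iw_i(e^{-\varepsilon u_i}-1)\Bigr)\le\exp\Bigl(-c\sum_iw_i\Bigr).$$

Let $q=1-1/F_n=1-\prod_i(1-w_i)$. Then $0<q<1$, and $q\le\sum_iw_i$ by the union bound. By convexity of the exponential,

$$\frac{F_{n+1}}{F_n}\le e^{-cq}\le(1-q)+qe^{-c}.$$

Multiplying by $F_n$ yields $F_{n+1}\le1+(F_n-1)e^{-c}$. $\square$

## B Reference

1. Y. Xi and Z. Xiang. New results on boosting with $L_1$ regularization. COS511 term project.
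2. R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.
3. T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *The Annals of Statistics*, 33(4):1538–1579, 2005.
4. Y. T. Xi, Z. J. Xiang, P. J. Ramadge, and R. E. Schapire. Speed and sparsity of regularized boosting. In *AISTATS*, 2009.
5. N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.
6. R. M. Freund, P. Grigas, and R. Mazumder. AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192, 2013.
7. Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.
8. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
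9. T. Lattimore. *Bandit Convex Optimisation*. arXiv:2402.06535, 2024.
10. S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.
11. Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540.
12. M. Telgarsky. Margins, shrinkage, and boosting. In *ICML*, 2013. arXiv:1303.4172.
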